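# Halfspace depth with countably many values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The halfspace depth of a finite Borel measure on $\mathbb R^d$ attains finitely many values exactly when the measure is finitely atomic. We show that in every dimension $d\ge2$, a depth with countably many values can belong to a measure whose mass is almost entirely non-atomic. In fact, every absolutely continuous distribution on the unit circle is arbitrarily close in total variation to a planar distribution whose positive depth values form a single sequence decreasing to zero, and whose central regions at positive levels are polygons. We also establish limits to this phenomenon. In any dimension, a measure with countably many depth values is singular. If these values contain no infinite strictly decreasing sequence, the measure is purely atomic and is characterized by its depth. In the plane, a non-zero measure with countably many depth values must have an atom.

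**Keywords:** characterization; halfspace depth; minimizing halfspace; non-atomic measure; Tukey depth.

**MSC2020 subject classifications:** 62H05; 62G35.

## 1 Introduction: countably valued halfspace depth

The halfspace depth [2, 11] orders the points of $\mathbb R^d$ by their centrality with respect to a measure, and so provides multivariate substitutes for ranks and quantiles. Let $\mathcal M(\mathbb R^d)$ be the set of finite Borel measures on $\mathbb R^d$, and let $\mathcal H(x)$ be the set of closed halfspaces whose boundary passes through $x$. The *halfspace depth* of $x$ with respect to $\mu\in\mathcal M(\mathbb R^d)$ is

$$D(x;\mu)=\inf\{\mu(H):H\in\mathcal H(x)\}.$$

We write $R(\mu)=\{D(x;\mu):x\in\mathbb R^d\}$ for the set of its values.

The characterization problem asks how much of $\mu$ can be read from its depth. For $d\ge 2$, different measures can have the same depth [7], but finitely atomic measures can be recovered [3, 4, 10]. Laketa, Pokorný and Nagy [6] proved that the latter can be recognized from the depth values alone: the depth is *simple*, meaning that $R(\mu)$ is finite, if and only if $\mu$ is finitely atomic.

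They also raised the countable analogue: is $R(\mu)$ countable if and only if $\mu$ is purely atomic? They found atomic measures with uncountably many depth values, and proved that $R(\mu)$ is uncountable under a contiguity condition on $\mu$. Whether a countable $R(\mu)$ forces $\mu$ to be atomic was left open. This implication holds for $d=1$, and it would reduce the characterization problem for all countably valued depths to a problem about atoms. The closest earlier result is in [5, Section 3]: if $R(\mu)$ is countable and the central regions are polytopes, then the mass of $\mu$ lies in the closure of the set of their vertices.

Our main result is that the implication fails for every $d\ge2$, and that it fails arbitrarily close to the uniform distribution on a circle. Call the depth of $\mu$ *locally simple* if $R(\mu)\cap[\beta,\infty)$ is finite for every $\beta>0$. Start from a distribution with a continuous positive density on the unit circle. We show that one can delete an arbitrarily small part of it, and add atoms of arbitrarily small total mass, so that the depth becomes locally simple. Above any positive level, the central regions of the new measure are exactly those of a finitely atomic measure. They are therefore polygons, yet all their vertices together carry almost none of the mass. Examples in higher dimensions follow by a pyramid construction.

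Section 2 contains the main tool, a small perturbation after which the boundaries of the minimizing halfplanes miss all the mass that remains on the circle. In Section 3 we iterate this perturbation and prove the main theorem. We then show that the theorem of [6] does extend to all well-ordered sets $R(\mu)$, so that a decreasing sequence of values is the simplest pattern for which atomicity can fail. Finally, for planar measures with bounded support and locally simple depth, we prove that the depth function determines the non-atomic part.

### Notations

We write $\operatorname{int}$, $\operatorname{cl}$, $\operatorname{bd}$ and $\operatorname{conv}$ for the interior, closure, boundary and convex hull, and $E^\delta$ for the closed $\delta$-neighbourhood of a compact set $E$. The open unit disc is $B$. The unit circle $\mathbb S^1$ is parametrized by $e(s)=(\cos s,\sin s)$, and we identify the angle $s$ with the point $e(s)$. Finite sets count as countable.

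The *central regions* of $\mu$ are the convex sets
$$D_\alpha(\mu)=\{x:D(x;\mu)\ge\alpha\},\qquad U_\alpha(\mu)=\{x:D(x;\mu)>\alpha\}.$$
The sets $D_\alpha(\mu)$ are closed, and compact for $\alpha>0$. A halfspace $H\in\mathcal H(x)$ is *minimizing* at $x$ if $\mu(H)=D(x;\mu)$.

The restriction of $\mu$ to $E$ is $\mu|_E$. For a signed measure $\sigma$ we put $\|\sigma\|=|\sigma|(\mathbb R^d)$ and $\|\sigma\|_{\mathcal H}=\sup_H|\sigma(H)|$, where $H$ runs over closed halfspaces. Clearly
$$|D(x;\mu)-D(x;\mu')|\le\|\mu-\mu'\|_{\mathcal H}\le\|\mu-\mu'\|.$$

## 2 Preliminaries: avoided sets

Throughout this section, $P$ is a probability measure on $\mathbb S^1$ with a continuous positive density $f$ with respect to arc length. We also fix a compact set $Z\subset B$, and $r\in(0,1)$ with $\|z\|\le r$ for all $z\in Z$.

The halfplane $H(z,\theta)=\{y:\langle y-z,e(\theta)\rangle\ge0\}$ meets the circle in the arc $[a,b]$, where
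$$a=\theta-\arccos\langle z,e(\theta)\rangle,\qquad b=\theta+\arccos\langle z,e(\theta)\rangle .$$
We call $a$ and $b$ the *endpoints* of the halfplane. For $z\in Z$ their angular distance is at least $2\arccos r$. With $t=\langle z,e(\theta)\rangle$ we have $\langle z,e'(\theta)\rangle^2=\|z\|^2-t^2\le r^2(1-t^2)$, and hence
$$1-r\le\partial_\theta a\le2,\qquad 1-r\le\partial_\theta b\le2. \tag{2.1}$$

**Definition 2.1.** A measure $\mu=P|_K+\rho$ is *admissible* (for $Z$) if

- $K\subseteq\mathbb S^1$ is a non-empty finite union of closed arcs of positive length,
- $\rho$ has a $C^\infty$ density in $\mathbb R^2$, and
- $Z\cup\operatorname{supp}\rho\subset\operatorname{int}\operatorname{conv}K$.

We write $\operatorname{end}(K)$ for the boundary of $K$ relative to $\mathbb S^1$, which is a finite set. An *$\varepsilon$-modification* of $\mu$ is an admissible measure $\mu'=P|_{K'}+\rho+\rho'$ with
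$$K'\subseteq K,\qquad \rho'\ge0,\qquad \operatorname{supp}\rho'\subseteq K^\varepsilon,\qquad \|\mu'-\mu\|\le\varepsilon .$$
We say that $\mu$ *avoids* a set $E$ if $\operatorname{bd}H\cap E=\emptyset$ whenever $H$ is a minimizing halfplane of $\mu$ at a point of $Z$.

An $\varepsilon_2$-modification of an $\varepsilon_1$-modification is an $(\varepsilon_1+\varepsilon_2)$-modification. An admissible measure gives zero mass to every line. For any measure with this property, $\mu(H(z,\theta))$ is continuous in $(z,\theta)$, so the depth is continuous and minimizing halfplanes exist.

We first note that avoidance is stable.

**Lemma 2.2.** *Let an admissible measure $\mu$ avoid a compact set $E$. Then for every sufficiently small $\eta>0$,*
$$z\in Z,\quad H\in\mathcal H(z),\quad \operatorname{bd}H\cap E^\eta\ne\emptyset\quad\Longrightarrow\quad\mu(H)>D(z;\mu)+\eta. \tag{2.2}$$
*For such $\eta$, every admissible $\mu'$ with $\|\mu'-\mu\|\le\eta/2$ avoids $E^\eta$.*

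*Proof.* If (2.2) fails along a sequence $\eta_j\to0$, choose violating pairs $(z_j,H_j)$ and pass to a convergent subsequence. By continuity, the limit is a minimizing halfplane at a point of $Z$, and its boundary meets $E$. This is a contradiction. The second claim follows because a minimizing halfplane $H$ of $\mu'$ at $z$ satisfies $\mu(H)\le D(z;\mu)+\eta$. □

Our aim is a small modification that avoids all of its own mass on the circle. We begin with a single point, next to which we place two small concentrated masses.

**Lemma 2.3.** *Let $\mu=P|_K+\rho$ be admissible, $p\in K$ and $\varepsilon>0$. Some $\varepsilon$-modification of $\mu$ with $K'=K$ avoids $\{p\}$.*

*Proof.* The directions from $p$ to the points of $\operatorname{int}\operatorname{conv}K$ form an open angle of size at most $\pi$. The directions to the points of $Z$ form a compact subset of this angle. Hence there are closed discs $Q_1,Q_2\subset\operatorname{int}\operatorname{conv}K$ that are strictly separated by every line joining $p$ to a point of $Z$. For $\delta\in(0,1)$, the discs $p+\delta(Q_i-p)$ have the same properties and lie within distance $2\delta$ of $p$. Obtain $\mu'$ by adding to $\mu$, in each of these two discs, mass $\varepsilon/3$ with a $C^\infty$ density. For small $\delta$ this is an $\varepsilon$-modification.

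Let $z\in Z$, and let $H\in\mathcal H(z)$ have $p$ on its boundary. Then $\mu'(H)=\mu(H)+\varepsilon/3$. Rotate $H$ about $z$ through the angle $\arcsin(3\delta/(1-r))$, in the direction that leaves $p$ outside. Since $\|z-p\|\ge1-r$, the new halfplane $H'$ has distance at least $3\delta$ from $p$. Thus $\mu'(H')=\mu(H')$. By uniform continuity, $\mu(H')<\mu(H)+\varepsilon/3$ for all such $z$ and $H$ once $\delta$ is small. So $H$ is not minimizing for $\mu'$. □

Next we treat a short arc. We cut narrow gaps in it at spacing $h$, and concentrate the mass of each gap near its midpoint. A halfplane can then lose mass of order $h$ by moving an endpoint into a gap, while the rotation needed to get there costs only $o(h)$.

**Lemma 2.4.** *Let $\mu=P|_K+\rho$ be admissible and avoid $\operatorname{end}(K)$. Let $I$ be an open arc of length less than $\arccos r$ with $\operatorname{cl}I\subset K\setminus\operatorname{end}(K)$, and let $J\subset I$ be a closed arc. For every $\varepsilon>0$, some $\varepsilon$-modification of $\mu$ with $K\setminus K'\subset I$ avoids $K'\cap J$.*

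*Proof.* Take $\eta$ from Lemma 2.2 for $E=\operatorname{end}(K)$, and fix $\kappa\in(0,1/2)$ with
$$4\pi\kappa\max f\le\min\{\varepsilon,\eta/2\}.$$
The assertions below hold for all sufficiently small $h>0$, uniformly in $z\in Z$ and $\theta$.

*The modification.* Regard $I$ as an interval of angles. Let $M$ be the set of $m\in h\mathbb Z$ for which the *gap* $G_m=(m-\kappa h,m+\kappa h)$ lies in $I$. Let $Q_m$ be the closed disc with centre $(1-2h^2)e(m)$ and radius $h^2$. Choose a measure $\rho_m$ of mass $P(G_m)$ with a $C^\infty$ density supported in $Q_m$, and put
$$K'=K\setminus\bigcup_{m\in M}G_m,\qquad \mu'=P|_{K'}+\rho+\sum_{m\in M}\rho_m .$$
The gaps have total length at most $2\pi\kappa$, so $\|\mu'-\mu\|\le\min\{\varepsilon,\eta/2\}$.

Near $\operatorname{cl}I$ the set $\operatorname{conv}K$ coincides with the closed unit disc, so $Q_m\subset\operatorname{int}\operatorname{conv}K$. The set $\operatorname{conv}K'$ arises from $\operatorname{conv}K$ by cutting off caps contained in $\{\|y\|\ge\cos\kappa h\}$. The sets $Z$, $\operatorname{supp}\rho$ and $Q_m$ lie in $\{\|y\|\le1-h^2\}$, and $1-h^2<\cos\kappa h$. They therefore lie in $\operatorname{int}\operatorname{conv}K'$. As $Q_m$ is within distance $3h^2$ of $e(m)\in K$, the measure $\mu'$ is an $\varepsilon$-modification.

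*Its effect on halfplanes.* Let $H=H(z,\theta)$ have endpoints $a,b$. The distance of $e(m)$ from $\operatorname{bd}H$ equals
$$\tfrac12\|e(m)-e(a)\|\,\|e(m)-e(b)\|,$$
and the larger of the two norms is at least $\sqrt{1-r^2}$. If both endpoints have angular distance at least $\kappa h/2$ from $m$, this distance thus exceeds $3h^2$. In that case $Q_m$ lies on the same side of $\operatorname{bd}H$ as $e(m)$. This has two consequences.

(a) If no endpoint of $H$ lies in a gap, then $\mu'(H)=\mu(H)$.

(b) Suppose that for some $m\in M$, either $b=m-\kappa h/2$ and $a\notin I$, or $a=m+\kappa h/2$ and $b\notin I$. Then $H$ contains a quarter of $G_m$ and misses $Q_m$, while the other gaps cause no change. Hence
$$\mu'(H)\le\mu(H)-\tfrac12\kappa h\min f .$$

*Avoidance.* Put $g(z,\theta)=\mu(H(z,\theta))$. Let $\Omega$ be the compact set of $(z,\theta)\in Z\times\mathbb S^1$ for which both endpoints have distance at least $\eta/2$ from $\operatorname{end}(K)$. On $\Omega$ the derivative
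$$\partial_\theta g=(f\mathbf 1_K)(b)\,\partial_\theta b-(f\mathbf 1_K)(a)\,\partial_\theta a+\partial_\theta\,\rho(H(z,\theta))$$
exists and is continuous, hence uniformly continuous.

Suppose that $H(z,\theta_0)$ is minimizing for $\mu'$ at $z\in Z$ and has an endpoint in $K'\cap J$. Denote this endpoint, as a function of $\theta$, by $s(\theta)$. By Lemma 2.2, $\mu'$ avoids $\operatorname{end}(K)^\eta$. So for $|\theta-\theta_0|\le h/(1-r)$, (2.1) shows that $(z,\theta)\in\Omega$ and that $s(\theta)$ lies in $I$, at distance more than $h$ from its ends. The other endpoint lies outside $I$, because $I$ is shorter than $\arccos r$. In particular, (a) applies to $H(z,\theta_0)$.

Choose a side of $\theta_0$ on which $\partial_\theta g(z,\theta_0)(\theta-\theta_0)\le0$. As $\theta$ moves by $h/(1-r)$ to that side, $s(\theta)$ moves by at least $h$. It therefore passes a position described in (b), say at $\theta_1$. By the mean value theorem and the uniform continuity of $\partial_\theta g$, we have $g(z,\theta_1)\le g(z,\theta_0)+o(h)$, uniformly. Thus
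$$\mu'(H(z,\theta_1))\le\mu'(H(z,\theta_0))+o(h)-\tfrac12\kappa h\min f<\mu'(H(z,\theta_0)),$$
a contradiction. □

**Lemma 2.5.** *For every admissible $\mu=P|_K+\rho$ and every $\varepsilon>0$, some $\varepsilon$-modification $P|_{K'}+\rho+\rho'$ avoids $K'$.*

*Proof.* We make finitely many successive modifications whose sizes add up to at most $\varepsilon$. By Lemma 2.2, each can be taken so small that a given compact set avoided before it is still avoided after it.

Choose a finite set $A$ with $\operatorname{end}(K)\subseteq A\subset K$ such that the components of $K\setminus A$ are open arcs of length less than $\arccos r$. Applying Lemma 2.3 to each point of $A$ in turn, we reach a measure that avoids $A$. By Lemma 2.2 it avoids $A^\eta$ for some $\eta>0$. In the $i$-th component of $K\setminus A$ choose a closed arc $J_i$ containing all points of that component outside $A^\eta$. Choose also an open arc $I_i\supset J_i$ whose closure lies in the component.

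Apply Lemma 2.4 to the pairs $(I_i,J_i)$ in turn. If $K_i$ is the set left after $i$ steps, then by induction the current measure avoids
$$K_i\cap(A^\eta\cup J_1\cup\dots\cup J_i).$$
This set contains $\operatorname{end}(K_i)$, because $\operatorname{end}(K_i)\subset A\cup\operatorname{cl}I_1\cup\dots\cup\operatorname{cl}I_i$. The next component has not been changed, so Lemma 2.4 applies again. After the last step, the displayed set is all of $K'$. □

## 3 Locally simple halfspace depth

We can now prove the main result.

**Theorem 3.1.** *Let $P$ be a probability measure on $\mathbb S^1$ with a continuous positive density, and let $\varepsilon\in(0,1)$. There are a compact set $K\subset\mathbb S^1$ with $P(K)>1-\varepsilon$ and a purely atomic measure $\tau$ on $B$ with $\tau(B)<\varepsilon$ such that*
$$\mu=P|_K+\tau$$
*has a locally simple depth. Moreover, for every $\beta>0$ there is a finitely atomic measure $\widetilde\mu$ with $D_\alpha(\mu)=D_\alpha(\widetilde\mu)$ for all $\alpha\ge\beta$.*

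*Proof.* We first construct a non-atomic measure for which avoidance holds at all positive levels. Then we replace its part inside the disc by atoms.

*Step 1: iteration.* Put $\mu_0=P$, $K_0=\mathbb S^1$ and $\eta_0=\varepsilon$. We construct measures
$$\mu_n=P|_{K_n}+\rho_1+\dots+\rho_n$$
and numbers $\eta_n>0$. Given $\mu_{n-1}$, let $Z_n=\{z:D(z;\mu_{n-1})\ge2^{-n-1}\}$. The measure $\mu_{n-1}$ is supported in $\operatorname{conv}K_{n-1}$ and charges no line, so $Z_n$ is a compact subset of $\operatorname{int}\operatorname{conv}K_{n-1}$. Thus $\mu_{n-1}$ is admissible for $Z_n$. Let $\mu_n$ be an $(\eta_{n-1}/8)$-modification given by Lemma 2.5 with $Z=Z_n$.

Choose $\eta_n\le\eta_{n-1}/2$ so small that (2.2) holds for $\mu_n$, $Z_n$, $E=K_n$ and $\eta=\eta_n$, and that
$$D(y;P|_{K_n})\ge\eta_n\quad\text{for all }y\in\operatorname{supp}\rho_n .$$
The last requirement can be met because this depth is continuous and positive on $\operatorname{int}\operatorname{conv}K_n$, which contains the compact set $\operatorname{supp}\rho_n$. Note that $\eta_n\le2^{-n}$.

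Put $V_n=K_n^{\eta_n}$. These sets decrease, each has finitely many connected components, and $\operatorname{supp}\rho_k\subset V_n$ for all $k>n$.

Let $K=\bigcap_nK_n$ and $\mu_\infty=P|_K+\sum_k\rho_k$. This measure charges no line, and for $n\ge0$,
$$\|\mu_\infty-\mu_n\|=P(K_n\setminus K)+\sum_{k>n}\|\rho_k\|\le\sum_{k\ge n}\frac{\eta_k}8\le\frac{\eta_n}4. \tag{3.1}$$
In particular, for every closed halfplane $H$,
$$H\cap\operatorname{supp}\rho_k\ne\emptyset\quad\Longrightarrow\quad P(K\cap H)\ge\eta_k/2. \tag{3.2}$$
If $n\ge1$ and $D(z;\mu_\infty)\ge2^{-n}$, then (3.1) gives $D(z;\mu_{n-1})\ge2^{-n-1}$, that is, $z\in Z_n$. Combining (2.2) with (3.1), we obtain for $H\in\mathcal H(z)$
$$D(z;\mu_\infty)\ge2^{-n},\quad\operatorname{bd}H\cap V_n\ne\emptyset\quad\Longrightarrow\quad\mu_\infty(H)>D(z;\mu_\infty)+\eta_n/2. \tag{3.3}$$

*Step 2: atoms.* We use the following consequence of the uniform law of large numbers for halfplanes [12]. Every finite measure is a limit, in the norm $\|\cdot\|_{\mathcal H}$, of finitely atomic measures of the same total mass whose atoms lie in its support.

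Let $N_k$ be the largest integer $n\ge1$ with $2^{2-n}\ge\eta_k/2$. Choose such an approximation $\tau_k$ of $\rho_k$ with
$$\|\tau_k-\rho_k\|_{\mathcal H}\le2^{-k}\eta_{N_k}/8 .$$
Put $\tau=\sum_k\tau_k$ and $\mu=P|_K+\tau$. The bounds on $P(K)$ and $\tau(B)$ follow from (3.1) with $n=0$.

Suppose that $P(K\cap H)\le2^{2-n}$. By (3.2), $H$ can meet $\operatorname{supp}\rho_k$ only if $n\le N_k$, and then $\eta_{N_k}\le\eta_n$. Summing over these $k$, we get for every $n\ge1$
$$P(K\cap H)\le2^{2-n}\quad\Longrightarrow\quad|\mu(H)-\mu_\infty(H)|\le\eta_n/8. \tag{3.4}$$

*Step 3: nearly minimizing halfplanes of $\mu$.* Let $z\in\mathbb R^2$ and $\alpha=D(z;\mu_\infty)$, and let $H_0$ be minimizing for $\mu_\infty$ at $z$. If $\alpha=0$, then (3.4) applies to $H_0$ for every $n$, so $D(z;\mu)=0$.

Otherwise $0<\alpha\le\|\mu_\infty\|/2<1$. Take $n\ge1$ with $2^{-n}\le\alpha<2^{1-n}$. Applying (3.4) to $H_0$ gives
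$$D(z;\mu)\le\alpha+\eta_n/8<2^{2-n}. \tag{3.5}$$
Let $H\in\mathcal H(z)$ satisfy $\mu(H)\le D(z;\mu)+\eta_n/4$. Then $P(K\cap H)\le\mu(H)\le\alpha+3\eta_n/8\le2^{2-n}$, so (3.4) yields $\mu_\infty(H)\le\alpha+\eta_n/2$. By (3.3), $\operatorname{bd}H$ misses $V_n$.

Now fix $\beta>0$ and take $N\ge 1$ with $2^{2-N}\le\beta/2$. If $D(z;\mu)\ge\beta/2$, then $\alpha>0$, and $n<N$ by (3.5). Since $V_N\subseteq V_n$ and $\eta_N\le\eta_n$, we have shown for $H\in\mathcal H(z)$ that
$$D(z;\mu)\ge\beta/2,\quad\mu(H)\le D(z;\mu)+\eta_N/4\quad\Longrightarrow\quad\operatorname{bd}H\cap V_N=\emptyset. \tag{3.6}$$

*Step 4: a finitely atomic measure.* The measure $\lambda=P|_K+\sum_{k>N}\tau_k$ is concentrated on $V_N$. Approximate it separately on each component of $V_N$. This gives a finitely atomic measure $\widetilde\lambda$ on $V_N$ that has the same mass as $\lambda$ on each component and satisfies $\|\widetilde\lambda-\lambda\|_{\mathcal H}\le\eta_N/4$. Put
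$$\widetilde\mu=\tau_1+\dots+\tau_N+\widetilde\lambda .$$
If $\operatorname{bd}H$ misses $V_N$, then each component lies inside $H$ or outside it, and so $\widetilde\mu(H)=\mu(H)$.

Let $D(z;\mu)\ge\beta/2$. By (3.6), the two measures agree on every $H\in\mathcal H(z)$ with $\mu(H)\le D(z;\mu)+\eta_N/4$. Every other $H\in\mathcal H(z)$ has $\widetilde\mu(H)>D(z;\mu)$. Hence $D(z;\widetilde\mu)=D(z;\mu)$. If instead $D(z;\mu)<\beta/2$, then $D(z;\widetilde\mu)<\beta/2+\eta_N/4<\beta$.

The central regions therefore agree at all levels $\alpha\ge\beta$. Moreover, $R(\mu)\cap[\beta,\infty)$ is contained in the finite set $R(\widetilde\mu)$. □

For the measure $\mu$ of Theorem 3.1, the set $R(\mu)$ is infinite by [6, Theorem 3.3]. Its positive elements thus form a sequence $\beta_1>\beta_2>\cdots$ tending to zero. All regions $D_{\beta_k}(\mu)$ are convex polygons, possibly degenerate, because this holds for finitely atomic measures [4, Lemma 1].

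**Corollary 3.2.**

*(i) Every probability measure on $\mathbb S^1$ that is absolutely continuous with respect to arc length is a limit in total variation of probability measures on $\mathbb R^2$ with locally simple depth and polygonal central regions at positive levels.*

*(ii) For every $d\ge2$ and $\varepsilon>0$ there is a compactly supported probability measure on $\mathbb R^d$, not concentrated on a hyperplane, whose depth is locally simple and whose non-atomic part has mass greater than $1-\varepsilon$.*

*Proof.* For (i), approximate the density in $L^1$ by continuous positive densities, apply Theorem 3.1, and normalize.

For (ii) we raise the dimension one step at a time. Let $\mu$ have compact support in $\mathbb R^{d-1}\times\{0\}$, let $p=(0,\dots,0,1)$, and put $\mu'=\mu+c\delta_p$ with $c>0$ small. Consider $z=(1-t)x+tp$, where $x\in\mathbb R^{d-1}\times\{0\}$ and $0<t<1$. We claim that
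$$D(z;\mu')=\min\{D(x;\mu),c\}.$$
A halfspace containing $z$ contains $x$ or $p$, which gives the lower bound. The halfspace $\{y_d\ge t\}$ has mass $c$. Finally, there are halfspaces of $\mathbb R^{d-1}$ with $x$ in their interior and with mass arbitrarily close to $D(x;\mu)$. Each extends to a halfspace of $\mathbb R^d$ that contains $z$ but not $p$. This proves the claim.

The same argument gives $D(x;\mu')=D(x;\mu)$. The depth is $c$ at $p$ and zero at all remaining points. So $R(\mu')\subseteq R(\mu)\cup\{c\}$. Start from Theorem 3.1, perform $d-2$ such steps, and normalize. □

### What countably many values do imply

We turn to restrictions on measures with countable $R(\mu)$, using the flag halfspaces of [6, 8]. A *flag halfspace* at $x$ is a set $F$ consisting of all $y$ for which $(\langle y-x,v_1\rangle,\dots,\langle y-x,v_d\rangle)$ is lexicographically non-negative, where $v_1,\dots,v_d$ is an orthonormal basis. Write $F_y=F+(y-x)$. We need three facts.

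- **(F1)** $D(x;\mu)$ is the minimum of $\mu(F)$ over all flag halfspaces $F$ at $x$ [8, Theorem 1].
- **(F2)** If $y\in F\setminus\{x\}$, then $F_y\subseteq F\setminus\{x\}$ [6, Lemma 2.4].
- **(F3)** If $C\ni x$ is compact and convex, there is $y\in C$ with $F_y\subseteq F$ and $F_y\cap C=\{y\}$ [6, Lemma 2.5].

The next lemma is a quantitative form of the argument in [6, Lemma 3.5].

**Lemma 3.3.** *Let $\nu$ be the non-atomic part of $\mu\in\mathcal M(\mathbb R^d)$. For every non-empty compact convex set $C$,*
$$\sup_CD(\cdot;\mu)-\inf_CD(\cdot;\mu)\ge\frac{\nu(C)}{d+1}.$$

*Proof.* Put $\lambda=\nu|_C$, which we may assume is non-zero. The centerpoint theorem [9] gives a point $x$ with $D(x;\lambda)\ge\nu(C)/(d+1)$, and necessarily $x\in C$. Take a flag halfspace $F$ at $x$ with $\mu(F)=D(x;\mu)$, and take $y$ from (F3). Then $\lambda(F_y)=0$, so by (F1),
$$D(y;\mu)\le(\mu-\lambda)(F_y)\le\mu(F)-\lambda(F)\le D(x;\mu)-\frac{\nu(C)}{d+1}. \qquad\square$$

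Let $R^+(\mu)$ be the set of those $\alpha\in R(\mu)$ that are limits of strictly decreasing sequences from $R(\mu)$.

**Theorem 3.4.** *Let $\mu\in\mathcal M(\mathbb R^d)$ have non-atomic part $\nu$, and let $R(\mu)$ be countable.*

*(i) The measure $\nu$ charges no line and is concentrated on*
$$\bigcup_{\alpha\in R^+(\mu)}\{x\in\operatorname{bd}U_\alpha(\mu):D(x;\mu)=\alpha\}.$$
*In particular, $\mu$ is singular with respect to Lebesgue measure.*

*(ii) If $R(\mu)$ is well-ordered, that is, contains no infinite strictly decreasing sequence, then $\mu$ is purely atomic and no other measure in $\mathcal M(\mathbb R^d)$ has the same depth.*

*(iii) If $d=2$ and $\mu\ne0$, then $\mu$ has an atom.*

*Proof.* (i) The countably many sets $L_\alpha=D_\alpha(\mu)\setminus U_\alpha(\mu)$, $\alpha\in R(\mu)$, cover $\mathbb R^d$. By Lemma 3.3, every compact convex subset of $L_\alpha$ is $\nu$-null. A line meets $L_\alpha$ in a countable union of points and compact segments, so lines are $\nu$-null.

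The set $L_\alpha\setminus\operatorname{cl}U_\alpha(\mu)$ is covered by countably many sets $Q\cap D_\alpha(\mu)$, where $Q$ is a closed ball disjoint from $U_\alpha(\mu)$. It is therefore $\nu$-null as well. The rest of $L_\alpha$ lies in $\operatorname{cl}U_\alpha(\mu)\setminus U_\alpha(\mu)\subseteq\operatorname{bd}U_\alpha(\mu)$. If $\alpha\notin R^+(\mu)$, then $U_\alpha(\mu)=D_\beta(\mu)$ for some $\beta>\alpha$. This set is closed, so the rest is empty. Singularity follows because boundaries of convex sets are Lebesgue null.

(ii) Let $\mu'$ have the same depth as $\mu$. Both measures are purely atomic by (i). We compare them from the outside inwards, as in the reconstruction of finitely atomic measures [4]. If $\mu\ne\mu'$, choose a point $x$ of least depth $\alpha$ among the points to which they give different masses. By symmetry, let $\mu(\{x\})>\mu'(\{x\})$. Take a flag halfspace $F$ at $x$ with $\mu(F)=\alpha$. By (F1) and (F2), every point of $F\setminus\{x\}$ has depth at most $\alpha-\mu(\{x\})<\alpha$. The two measures thus agree on $F\setminus\{x\}$. Hence $\mu'(F)<\alpha=D(x;\mu')$, contrary to (F1).

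(iii) If $\mu$ has no atoms, it charges no line by (i), so its depth is continuous. The depth is positive somewhere and tends to zero at infinity. Thus $R(\mu)$ contains an interval, a contradiction. □

In the plane, the main features of Theorem 3.1 are therefore forced. The non-atomic mass has to lie on boundaries of convex sets, the values have to accumulate from above, and some atoms have to be present.

On the real line, $R(\mu)$ has Lebesgue measure zero if and only if $\mu$ is purely atomic, as one sees from the range of the distribution function. Theorem 3.1 shows that one half of this criterion fails in the plane. The other half fails too.

**Example 3.5.** Let $T\subset[0,1]$ be the ternary Cantor set, and let $\lambda=\sum(v-u)\delta_u$, summed over the components $(u,v)$ of $[0,1]\setminus T$. Then $\lambda((-\infty,s))=s$ for $s\in T$, and $\lambda((-\infty,s])\ge\min\{s,1\}$ for all $s$. Let $\mu$ consist of one copy of $\lambda$ on each of the lines $x_1=\pm1$. We claim that
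$$D((0,t);\mu)=2t\qquad\text{for }0\le t\le1/3 .$$
Among the halfplanes with $(0,t)$ on the boundary, those with a vertical boundary have mass $1$, the lower ones have mass at least $2t$, and the upper ones have mass at least $\lambda([1/3,\infty))=2/3$. Conversely, let $t<t'\le1$. By the classical identity $T+T=[0,2]$, we can write $2t'=s_1+s_2$ with $s_1,s_2\in T$. The open halfplane below the line through $(-1,s_1)$ and $(1,s_2)$ contains $(0,t)$ and has mass $2t'$. Letting $t'\downarrow t$ proves the claim. So the depth of this purely atomic measure attains every value in $[0,2/3]$.

### Recovering the non-atomic part

Local simplicity does not rule out a non-atomic part. For planar measures with bounded support, however, that part can be identified from the depth function, and it prevents the values from decreasing geometrically.

**Theorem 3.6.** *Let $\mu\in\mathcal M(\mathbb R^2)$ have bounded support, a locally simple depth, and non-atomic part $\nu$.*

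*(i) Every $\mu'\in\mathcal M(\mathbb R^2)$ with the same depth has non-atomic part $\nu$.*

*(ii) If $\nu\ne0$, the positive depth values $\beta_1>\beta_2>\cdots$ satisfy $\beta_{k+1}/\beta_k\to1$.*

*Proof.* Let $\mu'$ have the same depth $D$ as $\mu$, and let $\nu'$ be its non-atomic part. For (ii) take $\mu'=\mu$. We may assume that $\nu+\nu'\ne0$. Then the positive values form an infinite sequence $\beta_k\downarrow0$.

The depth of a non-zero measure is positive in the relative interior of the convex hull of its support, and vanishes outside the closure of that hull. So the compact set $C=\operatorname{cl}\{D>0\}$ is the convex hull of the support of both measures. By Theorem 3.4(i), $C$ has non-empty interior, and $\nu$ and $\nu'$ are concentrated on $\{D=0\}\cap\operatorname{bd}C$. Remove from this set the countably many maximal segments of $\operatorname{bd}C$, and call the remainder $E_0$. It still carries $\nu$ and $\nu'$. It contains no atom of $\mu$ or $\mu'$, since atoms have positive depth. Fix a non-empty compact set $E\subseteq E_0$. We cover it by small caps whose masses are determined by $D$.

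For large $k$, the region $C_k=\{D\ge\beta_k\}$ has non-empty interior. Given $x\in E$, join it to an interior point of $C_k$ by a segment that crosses $\operatorname{bd}C_k$ at a point $w$ with a unique supporting line. This is possible because $C_k$ has only countably many corners. Let $H$ be the closed halfplane bounded by that line with $x\in\operatorname{int}H$. We claim that
$$\mu(\operatorname{int}H)=\mu'(\operatorname{int}H)=\sup_{\operatorname{int}H}D\le\beta_{k+1},\qquad\mu(H)\ge\beta_k. \tag{3.7}$$
The two inequalities are clear, and so is $\mu(\operatorname{int}H)\ge\sup_{\operatorname{int}H}D$. For the converse, take $w_j\in\operatorname{int}H$ tending to $w$, and $H_j'\in\mathcal H(w_j)$ with $\mu(H_j')\le D(w_j)+1/j$. For large $j$ these halfplanes have mass less than $\beta_k$, so they miss $C_k$. By uniqueness of the supporting line they converge to $H$, and Fatou's lemma gives the converse. The same argument applies to $\mu'$.

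There are numbers $\delta_k\to0$ such that all these caps $H\cap C$ lie in $E^{\delta_k}$. Otherwise, a limit of such halfplanes as $k\to\infty$ would have an interior of mass zero, and would contain both a point of $E$ and a point of $C\setminus E$. These two points would span a segment in $\operatorname{bd}C$, contrary to the definition of $E_0$.

The open arcs $\operatorname{int}H\cap\operatorname{bd}C$ cover $E$. For fixed $k$, choose a minimal finite subcover, given by $H_1,\dots,H_N$. No point lies in three of its open arcs, so no point lies in more than four of their closures. No arc is contained in another, so each closed arc meets at most six others. If $H_i$ and $H_j$ share a point of $C$, then the unbounded convex set $H_i\cap H_j$ meets $\operatorname{bd}C$, so the two closed arcs meet. Hence every point of $C$ lies in at most seven of the halfplanes $H_i$.

(i) Suppose that $\nu\ne\nu'$, and put $\sigma=\mu-\mu'$. Exchanging the two measures if necessary, we can choose $E$ with $\sigma|_E\ge0$ and $\sigma(E)>0$. By (3.7),
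$$0=\sum_{i=1}^N\sigma(\operatorname{int}H_i)\ge\sigma(E)-7\,|\sigma|(E^{\delta_k}\setminus E).$$
The last term tends to zero as $k\to\infty$, a contradiction.

(ii) Choose $E$ with $\nu(E)>0$, and put $\tau=\mu-\nu$. By (3.7), $\nu(E)\le N\beta_{k+1}$ and $\tau(\operatorname{bd}H_i)=\mu(\operatorname{bd}H_i)\ge\beta_k-\beta_{k+1}$. Therefore
$$\Big(\frac{\beta_k}{\beta_{k+1}}-1\Big)\nu(E)\le N(\beta_k-\beta_{k+1})\le7\,\tau(E^{\delta_k})\longrightarrow7\,\tau(E)=0. \qquad\square$$

### Conclusions

A well-ordered set of depth values forces a measure to be atomic and to be characterized by its depth. For $d\ge2$, a single decreasing sequence of values already allows nearly all of the mass to be non-atomic. The characterization problem for countably valued depths is therefore not a problem about atomic measures alone.

We have not described all measures with countable $R(\mu)$, and three specific questions remain. We do not know whether Corollary 3.2(i) holds for singular non-atomic distributions on the circle. For $d\ge3$ the non-atomic part of our examples lies in a plane, and we do not know whether the uniform distribution on $\mathbb S^{d-1}$ admits a similar approximation. Nor do we know whether Theorem 3.4(iii) holds for $d\ge3$.
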